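# The Statistical Price of Causal Transport: Coverage Radii under Repeated Covariates

Claude

*Autonomous unpublished manuscript*

Causal transport robust optimization, proposed for decision-making with side information by Yang, Zhang, Chen, Gao and Hu, differs from its Wasserstein counterpart only when a covariate value occurs more than once in the data. We study how large the causal ball around the empirical distribution must then be to contain the true distribution. Covariates lie in $[0,1]^d$, responses lie in $[0,1]^m$, and $n$ responses are observed at each of $K$ independently drawn covariates. Without further assumptions, the worst-case radius has exact order $(\log K)^{-1/m}$. This holds for every $n$, including ordinary i.i.d. sampling. For atomless covariates, $\alpha$-Hölder conditional distributions, fixed $n$ and transport order $p<d/3$, the worst-case radius is $K^{-1/D}$ up to logarithmic factors, where $D=m+\min\{d/\alpha,\ d+(1-\alpha)(n-1)m\}$. For $\alpha<1$, collecting more responses therefore worsens the exponent. For the uniform distribution with $m=p=1$ and $d\ge3$, the expected distance has exact order $K^{-1/d}+(K\sqrt n)^{-1/(d+1)}$, whereas the Wasserstein rate has $Kn$ in place of $K\sqrt n$.

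*Key words:* Distributionally robust optimization; causal transport; empirical measures; finite-sample guarantees

## 1. Introduction

A decision maker observes a covariate $X$, takes a decision $f(X)$, and pays $\Psi(f(X),Z)$, where $Z$ is a random response. Given the empirical distribution $\widehat{\mathbb P}$ of past data, Yang et al. [20] choose the rule $f$ by solving

$$\inf_{f}\ \sup_{\mathbb P'\in\mathfrak M}\mathbb E_{\mathbb P'}[\Psi(f(X),Z)],\qquad \mathfrak M=\{\mathbb P':\mathsf C_p(\widehat{\mathbb P},\mathbb P')\le\rho\}.\tag{1}$$

The causal transport distance $\mathsf C_p$ forces all observations with the same covariate to move together in the covariate space. They establish duality and tractable reformulations for (1), and leave its performance guarantees open.

The standard guarantee for Wasserstein robust optimization is based on coverage [15]. One takes $\rho$ large enough that the ball contains the true distribution $\mathbb P$ with high probability. The robust cost then bounds the true cost of every rule. We ask how large $\rho$ must be for this argument to apply to (1).

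### 1.1. Discussion on Repeated Covariates

If all observed covariates are distinct, every transport plan out of $\widehat{\mathbb P}$ is causal, and $\mathsf C_p$ equals the Wasserstein distance $\mathsf W_p$ [20, Remark 1]. The question is thus about data with repeated covariates, as in the experiments of [20]. Repeated observations help to estimate conditional distributions, but they also constrain the transport plan.

**Example 1 (One response can pin down another).** Given $X=x$, let $Z$ equal a value $\zeta(x)$, which we call a tag, with probability $1/2$, and let it be uniform noise otherwise. Observe two responses at each covariate, so that about half of the pairs consist of a tag and a noise value. A Wasserstein plan may send the noise value to any nearby covariate. A causal plan must send the tag along with it, which is cheap only at covariates with a similar tag. If $\zeta$ varies rapidly, each covariate can cheaply receive only a few noise values, and these approximate the uniform distribution poorly. ♣

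### 1.2. Our Contributions

Suppose that $n$ responses in $[0,1]^m$ are observed at each of $K$ i.i.d. covariates in $[0,1]^d$. When $d+m>2p$, a Wasserstein radius of order $K^{-1/(d+m)}$ suffices for every distribution and every $n$. We prove that the causal ball behaves differently.

(I) Over all distributions, the coverage radius has exact order $(\log K)^{-1/m}$, uniformly in $n$ (Section 3). In particular, no polynomial radius gives distribution-free coverage, even for i.i.d. data.

(II) For atomless covariates, Hölder conditional distributions, fixed $n$ and $d>3p$, we determine the exponent of the coverage radius (Section 4). With no smoothness assumption, the exact rate is $K^{-1/(d+nm)}$, so each additional response adds $m$ dimensions.

(III) For the uniform distribution with $m=p=1$ and $d\ge3$, we determine the expected distance up to constants, jointly in $K$ and $n$ (Section 5). In the term that depends on the responses, $n$ of them count as only $\sqrt n$.

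The lower bounds in (I) and (II) are worst-case statements, in which the hard distribution may depend on $K$. All three results concern the ball centered at the empirical distribution, which is the one used in [20].

### 1.3. Related Literature

**On guarantees for transport-based robust optimization.** The guarantee of [15] rests on convergence rates of empirical measures in Wasserstein distance [6, 7, 19]. For restricted classes of losses, smaller radii can be justified without coverage [8]. For causal balls, the closest result we know is due to Han [9]. It centers the ball at a quantized empirical measure and bounds the causal distance by the adapted Wasserstein distance. A related contextual model is developed in [21].

**On estimation in adapted distances.** The ordinary empirical measure is generally inconsistent in the adapted, or bicausal, distance [17]. Quantized and smoothed estimators converge at polynomial rates under Lipschitz or Sobolev assumptions [1, 2, 3]. Those results modify the center and use independent observations. They do not give the one-sided distance from the unmodified empirical distribution. We know of no earlier rates for that distance that account for repeated covariates.

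**On the techniques.** Slow convergence of empirical measures on spaces of measures is a known phenomenon [5]. It does not imply our lower bounds, because a causal plan may mix several groups at one destination. Our Hölder example uses a random series of the kind classically used to compute dimensions of graphs [11]. The matching upper bound combines rejection sampling, in the spirit of [10], with a truncated chaining argument related to bracketing [16]. Section 5 uses offset empirical processes [13].

Section 2 sets up the model, Sections 3–5 state the results, and Section 6 concludes. Complete proofs follow the references.

## 2. Coverage with Causal Transport Distance

**Notation.** Equip $\mathcal X=[0,1]^d$ and $\mathcal Z=[0,1]^m$ with maximum norms, and let $p\in[1,\infty)$. We write $\nu(g)$ or $\nu g$ for $\int g\,d\nu$. A distribution $\mathbb P$ on $\mathcal X\times\mathcal Z$ has covariate marginal $\mathbb P_X$ and conditional distributions $\mu_x$. The data are $K$ independent *groups*

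$$\omega_k=(X_k,Z_{k1},\dots,Z_{kn})\sim\mathbb Q:=\mathbb P_X(dx)\,\mu_x^{\otimes n}(d\mathbf z).$$

Their empirical distribution is $\widehat{\mathbb Q}$, and we set

$$\widehat\mu_k=\frac1n\sum_{i=1}^n\delta_{Z_{ki}},\qquad \widehat{\mathbb P}=\frac1K\sum_{k=1}^K\delta_{X_k}\otimes\widehat\mu_k .$$

The case $n=1$ is i.i.d. sampling from $\mathbb P$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants.

**Definition 1 (Causal Transport Distance [20]).** A coupling of $(\widehat X,\widehat Z)\sim\widehat{\mathbb P}$ and $(X,Z)\sim\mathbb P$ is *causal* if $X\perp\widehat Z\mid\widehat X$. The infimum of $\mathbb E[\|X-\widehat X\|^p+\|Z-\widehat Z\|^p]$ over causal couplings is $\mathsf C_p(\widehat{\mathbb P},\mathbb P)^p$. The infimum over all couplings is $\mathsf W_p(\widehat{\mathbb P},\mathbb P)^p$. ◇

We omit the arguments when they are $(\widehat{\mathbb P},\mathbb P)$. Since $\mathsf C_1\le2\mathsf C_p$, lower bounds need only be proved for $p=1$.

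We use the following dyadic inequality [19, Proposition 1]. For distributions $\mu,\nu$ on a unit cube, with the maximum norm as ground metric,

$$\mathsf W_p(\mu,\nu)^p\le2^{-Jp}+\sum_{j=1}^J2^{-(j-1)p}\sum_{A\text{ of level }j}|\mu(A)-\nu(A)|.\tag{2}$$

Here the cubes of level $j$ form the dyadic partition of side $2^{-j}$.

The next lemma is a form of causal duality [4, 20].

**Lemma 1 (Duality).** *Write $\widehat{\mathbb P}=\sum_k\widehat p_k\,\delta_{\widehat x_k}\otimes\nu_k$ with distinct $\widehat x_k$. For bounded Borel $u$, let*

$$G_k(u)=\sup_x\Big\{\int\sup_z\{u(x,z)-\|z-\widehat z\|^p\}\,\nu_k(d\widehat z)-\|x-\widehat x_k\|^p\Big\}.$$

*Then $\mathsf C_p^p=\sup_u\{\mathbb Pu-\sum_k\widehat p_kG_k(u)\}$, and the supremum may be restricted to continuous $u$.*

*Proof.* Let $\Gamma$ be the set of causal plans with first marginal $\widehat{\mathbb P}$ and arbitrary second marginal. Because $\widehat{\mathbb P}$ has finite support, causality is a closed linear constraint. Hence $\Gamma$ is convex and weakly compact.

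Under $\gamma\in\Gamma$, the law of $\widehat Z$ given $X$ and $\widehat X=\widehat x_k$ is $\nu_k$. Therefore

$$\sup_{\gamma\in\Gamma}\mathbb E_\gamma\big[u(X,Z)-\|X-\widehat X\|^p-\|Z-\widehat Z\|^p\big]=\sum_k\widehat p_kG_k(u),$$

where the value is approached by moving each point to near-maximizers in $G_k(u)$. This proves "$\ge$" for every $u$.

For "$\le$", enforce the second marginal by adding $\sup_u\{\mathbb Pu-\mathbb E_\gamma u(X,Z)\}$, over continuous $u$, to the transport cost. Then exchange $\min_\gamma$ and $\sup_u$ by Sion's minimax theorem. □

If $\phi$ is bounded Borel and each $\phi_x=\phi(x,\cdot)$ is 1-Lipschitz, taking $u=-\phi$ gives

$$\mathsf C_1\ge\sum_k\widehat p_k\inf_x\{\nu_k(\phi_x)+\|x-\widehat x_k\|\}-\mathbb P\phi.\tag{3}$$

**Remark 1 (Coverage and Uniform Validity).** If $\mathbb P\in\mathfrak M$, the robust cost bounds the true cost for every bounded cost function and every rule. Conversely, if $\mathbb P\notin\mathfrak M$, Lemma 1 gives a continuous $u$ with

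$$\mathbb Pu>\rho^p+\sum_k\widehat p_kG_k(u)\ge\sup_{\mathbb P'\in\mathfrak M}\mathbb P'u .$$

The bound then fails for $\Psi=u$ and $f(x)=x$. Coverage is thus equivalent to validity for all costs and rules at once. ◇

## 3. The Distribution-free Radius

**Theorem 1 (Logarithmic Rate).** *There are constants $c,C,K_0$, depending only on $d,m,p$, such that the following hold for all $K\ge K_0$ and $n\ge1$.*

(I) *For every $\mathbb P$, $\ \mathbb E[\mathsf C_p^p]\le C(\log K)^{-p/m}$.*

(II) *For some finitely supported $\mathbb P$, $\ \mathsf C_p\ge c(\log K)^{-1/m}$ with probability at least $1-1/K$.*

*Proof Sketch.* For (I), we pool groups with similar covariates and similar true conditional distributions. For (II), take $n=1$ for illustration. We use about $K/\log K$ covariate values, whose conditional distributions encode the words of an error-correcting code. A typical value receives of order $\log K$ responses. These are enough to make the responses unsuitable for every other covariate value, but too few to approximate their own conditional distribution. See EC.1 for the complete proof. □

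For $p=1$, the failure in (II) already occurs for a cost that is fixed before sampling, linear in the decision and Lipschitz in the response (Remark EC.1).

## 4. Atomless Covariates

For $\alpha\in[0,1]$, let $\mathcal H_\alpha$ be the class of distributions for which $\mathbb P_X$ is atomless and a version of the conditional distributions satisfies

$$\mathsf W_p(\mu_x,\mu_{x'})\le\|x-x'\|^\alpha\qquad\text{for all }x\ne x'.$$

For $\alpha=0$ this inequality is automatic. With the convention $d/0=\infty$, define

$$D=m+\min\Big\{\frac d\alpha,\ d+(1-\alpha)(n-1)m\Big\}.\tag{4}$$

Call the parameters *critical* if $0<\alpha<1$ and $d=\alpha(n-1)m$.

**Theorem 2 (Exponent under Replication).** *There are constants $c,C,K_0$, depending only on $d,m,p,n,\alpha$, such that the following hold for $K\ge K_0$.*

(I) *For some $\mathbb P\in\mathcal H_\alpha$ with uniform $\mathbb P_X$, we have $\mathsf C_p\ge cK^{-1/D}$ with probability at least $3/4$. For critical parameters, the bound is $c(K\log K)^{-1/D}$ instead.*

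(II) *If $D>m+3p$, which holds whenever $d>3p$, then $\mathbb E[\mathsf C_p^p]\le C(\log K/K)^{p/D}$ for all $\mathbb P\in\mathcal H_\alpha$.*

(III) *If $\alpha=0$ and $d+nm>2p$, then $\mathbb E[\mathsf C_p^p]\le CK^{-p/(d+nm)}$ for all $\mathbb P\in\mathcal H_0$.*

The dimension $D$ equals the Wasserstein dimension $d+m$ exactly when $n=1$ or $\alpha=1$. Otherwise each additional response adds $(1-\alpha)m$, until $D$ reaches $m+d/\alpha$.

*Proof Sketch.* Part (I) makes Example 1 precise, with $n-1$ tags and one noise value. Part (III) transports whole groups as points of $[0,1]^{d+nm}$.

For (II), the difficulty is that the dual functions of Lemma 1 live on this $(d+nm)$-dimensional space. We bound them from below by maxima of a few sparsely supported functions, chosen by rejection sampling. An exchangeability argument shows that these minorants are large enough on most groups, and we chain them across scales. See EC.2 and EC.3. □

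**Corollary 1 (Finite-sample Guarantee).** *Let $K\ge K_0$ and $\beta\in(0,1)$. Then $\mathbb P\in\mathfrak M$ with probability at least $1-\beta$ in each of the following cases.*

(I) *$\mathbb P$ is arbitrary and $\rho^p\ge C\big[(\log K)^{-p/m}+\sqrt{\log(1/\beta)/K}\,\big]$.*

(II) *$\mathbb P\in\mathcal H_\alpha$, $D>m+3p$ and $\rho^p\ge C(\log K/K)^{p/D}+\sqrt{2\log(1/\beta)/K}$.*

**Remark 2 (Discarding Data).** Let $\mathbb P_X$ be atomless and $d+m>2p$. Keeping only one response per group restores the rate $K^{-1/(d+m)}$. By Theorem 2, this reduces the worst-case radius by a power of $K$ whenever $n\ge2$ and $\alpha<1$. It also turns (1) into the Wasserstein model. ◇

## 5. The Uniform Distribution

When $n$ grows with $K$, a polynomial gap appears even if $Z$ is independent of $X$.

**Theorem 3 (Effective Sample Size).** *Let $d\ge3$ and $m=p=1$, and let $\mathbb P$ be uniform on $[0,1]^{d+1}$. For all $K,n\ge1$, with constants depending only on $d$,*

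$$\mathbb E[\mathsf C_1]\asymp K^{-1/d}+(K\sqrt n)^{-1/(d+1)},\qquad \mathbb E[\mathsf W_1]\asymp K^{-1/d}+(Kn)^{-1/(d+1)}.$$

To reach the limiting rate $K^{-1/d}$, Wasserstein transport needs of order $K^{1/d}$ responses per covariate. Causal transport needs of order $K^{2/d}$.

*Proof Sketch.* A cube of side $h$ holds about $M=Kh^d$ groups. Test functions of frequency $M$ detect an error of order $1/(M\sqrt n)$ that mixing these groups cannot remove. Balancing this error with $h$ gives the lower bound. For the upper bound, a dual function that varies quickly in $x$ loses value, because each group selects its best destination. This loss offsets the sampling fluctuations. See EC.4. □

## 6. Concluding Remarks

At a given radius, the causal ball is contained in the Wasserstein ball. Our results show that it can need a much larger radius to achieve the same coverage. They do not rule out smaller radii for a restricted class of costs and rules, in the manner of [8]. We have not closed the logarithmic gap in Theorem 2 for $\alpha>0$, nor determined how far the condition $D>m+3p$ can be relaxed.

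# Proofs of Statements

Optimal couplings that depend on a parameter are chosen measurably [18, Corollary 5.22].

## EC.1. Proofs for Section 3

*Proof of Theorem 1(I).* Fix $J$ and put $\varepsilon=2^{-J}$. For $1\le j\le J$, let $N_j=2^{jm}\lceil2^{(J-j)(p+1)}\rceil$. The *signature* of a distribution $\mu$ on $\mathcal Z$ is the list of integers $\lfloor N_j\mu(A)\rfloor$, over all these $j$ and all cubes $A$ of level $j$.

If $\mu$ and $\nu$ have the same signature, the $j$-th inner sum in (2) is at most $2^{-(J-j)(p+1)}$. Hence $\mathsf W_p(\mu,\nu)\le C\varepsilon$. The number of signatures is at most

$$\prod_{j=1}^J\binom{N_j+2^{jm}}{2^{jm}}\le\exp\Big(C\sum_{j=1}^J2^{jm}(1+J-j)\Big)\le\exp(C_02^{Jm}).$$

Take the largest $J$ with $2^{J(d+m)}\exp(C_02^{Jm})\le\sqrt K$. Then $\varepsilon\asymp(\log K)^{-1/m}$.

The *type* of $x$ consists of its level-$J$ cube and the signature of $\mu_x$. Let $\pi$ and $\widehat\pi$ be the laws of the pair (type of the covariate, level-$J$ cube of the response) under $\mathbb P$ and $\widehat{\mathbb P}$. Put $\Delta=\|\pi-\widehat\pi\|_1$. There are at most $\sqrt K$ pairs, and each entry of $\widehat\pi$ is an average of $K$ i.i.d. variables in $[0,1]$. By Cauchy–Schwarz, $\mathbb E\Delta\le K^{-1/4}$.

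We now build a causal plan. Draw $(\widehat X,\widehat Z)\sim\widehat{\mathbb P}$. Using only the type of $\widehat X$ and a maximal coupling, draw a type $T$ that has the true type distribution and differs from the type of $\widehat X$ with probability at most $\Delta/2$. Then draw $X\sim\mathbb P_X(\cdot\mid T)$. We have $X\sim\mathbb P_X$, $X\perp\widehat Z\mid\widehat X$, and $\mathbb E\|X-\widehat X\|^p\le\varepsilon^p+\Delta/2$.

The law $\nu_T$ of $\widehat Z$ given $X$ depends only on $T$. Let $\bar\mu_T$ be the true law of the response given the type. The joint law of $T$ and the cube of $\widehat Z$ is within $2\Delta$ of $\pi$ in $\ell_1$. Hence

$$\sum_T\mathbb P_X(T)\,\mathsf W_p(\nu_T,\bar\mu_T)^p\le\varepsilon^p+\Delta .$$

By convexity of $\mathsf W_p^p$, we also have $\mathsf W_p(\bar\mu_T,\mu_X)\le C\varepsilon$. Finally, draw $Z$ given $(X,\widehat Z)$ from an optimal coupling of $\nu_T$ and $\mu_X$. This gives

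$$\mathsf C_p^p\le C(\varepsilon^p+\Delta),\tag{EC.1}$$

and taking expectations proves (I). □

*Proof of Theorem 1(II).* Set

$$n_0=\lceil128\log K\rceil,\quad n_1=256n_0,\quad L=64n_1,\quad\bar n=\min\{n,n_1\},\quad M=\Big\lfloor\frac{K\bar n}{2n_0}\Big\rfloor .$$

For large $K$, we have $K\bar n/(4n_0)\le M\le128K\le e^{L/8}$.

Choose $2L$ points of $\mathcal Z$ at mutual distance at least $\varepsilon=(2L)^{-1/m}$, and arrange them in $L$ pairs. A binary word of length $L$ selects one point from each pair. By the Gilbert–Varshamov bound, there are at least $e^{L/8}$ words at mutual Hamming distance at least $L/4$. We obtain sets $A_1,\dots,A_M$ of size $L$ with $|A_j\setminus A_{j'}|\ge L/4$ for $j\ne j'$.

Let $\mathbb P_X$ be uniform on distinct points $x_1,\dots,x_M$, and let $\mu_{x_j}$ be uniform on $A_j$. Let $N_j$ be the number of groups at $x_j$, and let $\nu_j$ be the empirical distribution of their $N_jn$ responses.

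Call $j$ *informative* if $N_j\bar n\ge n_0$, and *crowded* if $N_j\bar n\ge n_1$. Three facts hold for every sample.

- The uninformative indices have total $\widehat{\mathbb P}$-mass at most $Mn_0/(K\bar n)\le1/2$.
- At most $K\bar n/n_1\le M/64$ indices are crowded.
- An uncrowded index has fewer than $n_1$ responses. Indeed, either $N_j=0$, or $\bar n<n_1$ and so $\bar n=n$.

Condition on the covariates. For informative $j$ and $j'\ne j$, Hoeffding's inequality gives

$$\Pr\big(\nu_j(A_j\setminus A_{j'})<1/8\big)\le e^{-n_0/32}\le K^{-4}.$$

With probability at least $1-M^2K^{-4}\ge1-1/K$, none of these events occurs. Assume this is so.

For uncrowded $j$, let $F_j$ be the set of points of $A_j$ not observed at $x_j$, and put $\phi_{x_j}=\min\{\varepsilon,\operatorname{dist}(\cdot,F_j)\}$. For every other $x$, put $\phi_x\equiv\varepsilon$. Then

$$\mathbb P\phi\le\varepsilon(1/64+n_1/L)=\varepsilon/32 .$$

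If $j$ is informative, then $\nu_j(\phi_{x_j})=\varepsilon$, and $\nu_j(\phi_x)\ge\varepsilon/8$ for all other $x$. Since $\phi\ge0$, inequality (3) gives $\mathsf C_1\ge\varepsilon/16-\varepsilon/32=\varepsilon/32$. □

**Remark EC.1 (A Fixed Cost).** Denote the $2L$ points by $z_l$. For $w\in[0,1]^{2L}$, let $\Psi(w,z)=\sum_lw_l(\varepsilon/2-\|z-z_l\|)_+$, which is 1-Lipschitz in $z$. Let $f(x_j)$ be the indicator vector of $F_j$ for uncrowded $j$, and let $f=0$ elsewhere. Then $u(x,z)=\Psi(f(x),z)$ equals $(\varepsilon-\phi_x(z))/2$ at the points $z_l$.

For $p=1$, the estimates above give $\mathbb Pu-\sum_k\widehat p_kG_k(u)\ge\varepsilon/64$. By Lemma 1, the true cost of $f$ exceeds its robust cost by at least $\varepsilon/64-\rho$. The rule $f$ depends on the sample and on $\mathbb P$, and we do not claim that it solves (1). ◇

## EC.2. Lower Bound for Section 4

Put $r=(n-1)m$. Let $\ell(\varepsilon)=\log(e/\varepsilon)$ for critical parameters, and $\ell(\varepsilon)=1$ otherwise.

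**Lemma EC.1 (Tags).** *For each $\varepsilon\in(0,1)$ there is a random Borel map $\psi:\mathcal X\to[0,1/(2n)]^r$ that always satisfies $\|\psi(x)-\psi(x')\|\le\|x-x'\|^\alpha$ for $x\neq x'$, such that*

$$\Pr\big(\|X-X'\|\le\varepsilon,\ \|\psi(X)-\psi(X')\|\le\varepsilon\big)\le C\varepsilon^{D-m}\ell(\varepsilon).$$

*Here $X,X'$ are uniform on $\mathcal X$, and $X,X',\psi$ are independent.*

*Proof.* If $n=1$ or $\alpha=1$, then $D-m=d$ and a constant map works. If $\alpha=0$, give $\psi$ independent uniform values on dyadic cubes of volume at most $\varepsilon^{d+r}$.

For $0<\alpha<1$, take independent $\xi_{j,v}$ uniform on $[0,1]^r$, and set

$$\psi(x)=c_0\sum_{j\ge0}2^{-j\alpha}\sum_{v\in2^{-j}\mathbb Z^d\cap\mathcal X}\xi_{j,v}\,(1-2^j\|x-v\|)_+ .$$

The $j$-th inner sum is bounded by $2^d$ and is $2^{d+j+1}$-Lipschitz. Since $\sum_j2^{-j\alpha}\min\{1,2^jt\}\le Ct^\alpha$, the range and Hölder conditions hold for a small constant $c_0$.

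Given $t=\|x-x'\|>0$, choose $j$ with $t/4<2^{-j}\le t/2$, and let $v$ be a level-$j$ grid point nearest to $x$. Its tent function is at least $1/2$ at $x$ and vanishes at $x'$. Conditionally on all other coefficients, $\psi(x)-\psi(x')$ is therefore uniform on a cube of side at least $ct^\alpha$. The probability in question is at most

$$C\int_0^\varepsilon t^{d-1}\min\{1,(\varepsilon/t^\alpha)^r\}\,dt\le C\varepsilon^{d/\alpha}+C\varepsilon^r\int_{\varepsilon^{1/\alpha}}^\varepsilon t^{d-\alpha r-1}dt\le C\varepsilon^{D-m}\ell(\varepsilon).\qquad\square$$

*Proof of Theorem 2(I).* Let $\varepsilon\le1/(2n)$, and take $\psi=(\psi^1,\dots,\psi^{n-1})$ from Lemma EC.1, split into blocks of dimension $m$. The cubes $V_i=\frac{i-1}ne_1+[0,\frac1{2n}]^m$, for $1\le i\le n$, are at least $1/(2n)$ apart. Let $\mathbb P_X$ be uniform, and define

$$\zeta_i(x)=\tfrac{i-1}ne_1+\psi^i(x),\qquad\mu_x=\frac1n\sum_{i<n}\delta_{\zeta_i(x)}+\frac1n\operatorname{Unif}(V_n).$$

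Then $\mathbb P\in\mathcal H_\alpha$ for every realization of $\psi$.

Call a group *complete* if it has one response in each $V_i$. This has probability $q=n!/n^n$. Let $\widehat q$ be the fraction of complete groups. Say that group $k$ *matches* $x$ if $\|X_k-x\|\le\varepsilon$ and $\|\psi(X_k)-\psi(x)\|\le\varepsilon$.

Let $N(x)$ be the number of groups that match $x$. Let $F_x$ be the set of responses in $V_n$ of the complete groups that match $x$. Define the 1-Lipschitz functions

$$\phi_x(z)=\max\Big\{\min\{\varepsilon,\operatorname{dist}(z,\operatorname{supp}\mu_x)\},\ \big(\varepsilon-\operatorname{dist}(z,F_x)\big)_+\Big\}.$$

For a complete group $k$ and any $x$, one of the following holds.

- We have $\|X_k-x\|>\varepsilon$.
- The group matches $x$, so $\phi_x=\varepsilon$ at its response in $V_n$.
- Some response $\zeta_i(X_k)$ is more than $\varepsilon$ from $\zeta_i(x)$, so $\phi_x=\varepsilon$ at that response.

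In each case, $\widehat\mu_k(\phi_x)+\|X_k-x\|\ge\varepsilon/n$. On the other hand, a volume bound gives $\mu_x(\phi_x)\le\frac\varepsilon n(4n\varepsilon)^mN(x)$. The $X_k$ are almost surely distinct, so (3) yields

$$\mathsf C_1\ge\frac\varepsilon n(\widehat q-Y),\qquad Y=(4n\varepsilon)^m\int N(x)\,dx .$$

By Lemma EC.1, $\mathbb EY\le CK\varepsilon^D\ell(\varepsilon)$. Choose $\varepsilon=cK^{-1/D}$, or $\varepsilon=c(K\log K)^{-1/D}$ for critical parameters, so that $\mathbb EY\le q/32$. Fix a realization of $\psi$ with $\mathbb E[Y\mid\psi]\le q/32$.

Then $Y\le q/4$ with probability at least $7/8$. For large $K$, also $\widehat q\ge q/2$ with probability at least $7/8$. On the intersection, $\mathsf C_1\ge q\varepsilon/(4n)$. □

## EC.3. Upper Bounds for Section 4

Fix $\mathbb P\in\mathcal H_\alpha$. For continuous $u$ and $\omega=(x,z_1,\dots,z_n)$, define

$$a_u(\omega)=\frac1n\sum_iu(x,z_i),\qquad G_u(\omega)=\sup_{\omega'}\Big\{a_u(\omega')-\|x-x'\|^p-\frac1n\sum_i\|z_i-z_i'\|^p\Big\}.$$

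The $X_k$ are almost surely distinct, so Lemma 1 reads

$$\mathsf C_p^p=\sup_u\{\mathbb Qa_u-\widehat{\mathbb Q}G_u\}.\tag{EC.2}$$

Adding a constant, we may assume $\max u=0$. Then $-2\le G_u\le0$. Replacing $u$ by $\max\{u,-2n\}$ can only increase $a_u$. It leaves $G_u$ unchanged, since every altered value of $a_u$ is at most $-2$. We may therefore restrict (EC.2) to the set $\mathcal U$ of continuous $u\ge-2n$ with maximum $0$.

*Proof of Theorem 2(III).* We have $a_u(\omega')-G_u(\omega)\le2\|\omega-\omega'\|^p$. Hence $\mathsf C_p^p\le2\mathsf W_p(\widehat{\mathbb Q},\mathbb Q)^p$, where the distance on the right is taken on $[0,1]^{d+nm}$. The $j$-th inner sum in (2) has expectation at most $\sqrt{2^{j(d+nm)}/K}$. Take $2^J\asymp K^{1/(d+nm)}$. □

Part (III) implies part (II) for $\alpha=0$, so assume $\alpha>0$ from now on.

**Lemma EC.2 (Sparse Minorants).** *Fix $\kappa>1+m/p$. For $j\ge1$, $h=2^{-j}$ and $\eta\in(0,1]$, there is a finite, nonrandom family $\mathcal G$ of Borel functions with*

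$$\log|\mathcal G|\le Cj\,h^{-D}\eta^{-\kappa}$$

*that has the following property. For every $u\in\mathcal U$, some $g\in\mathcal G$ satisfies*

$$g\le G_u\ \text{everywhere},\qquad\mathbb Q(a_u>g+3h^p)\le\eta .$$

*Proof.* **Step 1: Scales.** Consider two choices of a pair $(s,\delta)$. The first is $s=h$ and $\delta=h^\alpha$. The second is a dyadic $s\in(h^{1/\alpha}/2,h^{1/\alpha}]$ and $\delta=h$. Both satisfy $s\le h\le\delta$ and $s^\alpha\le\delta$. By (4), one of them satisfies

$$s^{-d}\delta^{-m}(\delta/h)^{nm}\le Ch^{-D}.\tag{EC.3}$$

Use that choice. Below, $I$ ranges over the dyadic cubes of $\mathcal X$ of side $s$ with $\mathbb P_X(I)>0$, and $A$ ranges over the dyadic cubes of $\mathcal Z$ of side $h$. We write $[z]$ for the cube $A$ containing $z$.

**Step 2: Envelopes.** Fix $I$ and a point $x_I\in I$. For $x\in I$, couple $Y\sim\mu_{x_I}$ and $Z\sim\mu_x$ so that $\mathbb E\|Y-Z\|^p\le\delta^p$. Let the *label* $\tau$ be the least integer $t\ge0$ with $\|Y-Z\|\le2^t\delta$. Then $\mathbb E2^{p\tau}\le1+2^p$. Put

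$$q_x(t,A)=\Pr(\tau=t,\ Z\in A),\qquad w(t,A)=\mu_{x_I}\{y:\operatorname{dist}(y,A)\le2^t\delta\}+\delta^m .$$

Each $y$ is within $2^t\delta$ of at most $(4\cdot2^t\delta/h)^m$ cubes. Therefore

$$q_x\le w,\qquad\sum_Aw(t,A)\le C(2^t\delta/h)^m,\qquad\sum_A\frac{q_x(t,A)}{w(t,A)}\le\delta^{-m}.\tag{EC.4}$$

Let $T$ be the least integer with $(1+2^p)^n2^{-pT}\le\eta/6$. Generate a group $\omega\sim\mathbb Q$ together with labels $\tau_1,\dots,\tau_n$, using $n$ independent copies of the coupling given its covariate. By Markov's inequality, $\sum_i\tau_i>T$ has probability at most $\eta/6$.

**Step 3: Random patches.** For each $I$ and each vector $\mathbf t$ of $n$ nonnegative integers with $\sum_it_i\le T$, draw $R$ independent *patches*, where $R$ is chosen below. A patch consists of a point $\theta\sim\mathbb P_X(\cdot\mid I)$ and sets of cubes $S_1,\dots,S_n$. Given $\theta$, each $A$ is placed in $S_i$ independently with probability $q_\theta(t_i,A)/w(t_i,A)$. The patch *covers* $\omega$ if $x\in I$ and $[z_i]\in S_i$ for all $i$.

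Fix $u\in\mathcal U$. Let $\bar u(\theta,A)$ be $\sup_{z\in A}u(\theta,z)$ rounded up to a multiple of $h^p$. Set

$$V(\theta,\mathbf z)=\frac1n\sum_i\bar u(\theta,[z_i]),\qquad g(\omega)=\max\Big\{-2,\ \max_{\text{patches covering }\omega}V(\theta,\mathbf z)-3h^p\Big\}.$$

Moving $x$ to $\theta$ and each $z_i$ within its cube costs at most $2h^p$, and rounding adds at most $h^p$. Thus $g\le G_u$ everywhere. Also $a_u(\omega)\le V(x,\mathbf z)$.

**Step 4: Exchangeability.** Draw the labeled group independently of the patches. Condition on $x\in I$, and then on the event that $\tau_i=t_i$ and $[z_i]=A_i$ for all $i$, where $\sum_it_i\le T$. Given $x\in I$, this event has probability

$$\bar q=\int\prod_iq_x(t_i,A_i)\,\mathbb P_X(dx\mid I).$$

We may assume $\bar q>0$. After conditioning, $x$ has density $\prod_iq_x(t_i,A_i)/\bar q$ with respect to $\mathbb P_X(\cdot\mid I)$.

A patch with index $(I,\mathbf t)$ covers $\omega$ with probability $\pi=\bar q/\prod_iw(t_i,A_i)$. Given that it does, its point $\theta$ has the same density as $x$. So if $B\sim\operatorname{Bin}(R,\pi)$ of these patches cover $\omega$, then, given $B$, their points and $x$ are i.i.d.

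The event $a_u>g+3h^p$ forces $x$ to be the strict maximizer of $V(\cdot,\mathbf z)$ among these $B+1$ points. The function $V(\cdot,\mathbf z)$ is fixed by the conditioning. Hence the event has conditional probability at most $\mathbb E[1/(B+1)]\le1/(R\pi)$.

Multiply by $\bar q$, sum over $\mathbf t$ and $(A_i)$, and average over $I$. By (EC.4),

$$\mathbb E\,\mathbb Q(a_u>g+3h^p)\le\frac\eta6+\frac CR(T+1)^n2^{Tm}(\delta/h)^{nm}.$$

Let $R$ be the least integer that makes the last term at most $\eta/6$.

**Step 5: Counting.** Let $\Sigma$ be the sum of $|S_i|$ over all patches and all $i$. Using (EC.3), (EC.4) and $2^{pT}\le C/\eta$,

$$\mathbb E\Sigma\le s^{-d}(T+1)^nRn\delta^{-m}\le Ch^{-D}(T+1)^{2n}\eta^{-1-m/p}\le C_1h^{-D}\eta^{-\kappa}.$$

By Markov's inequality, some realization has both $\mathbb Q(a_u>g+3h^p)\le\eta$ and $\Sigma\le3C_1h^{-D}\eta^{-\kappa}$.

Discard patches with an empty $S_i$, since they cover nothing. Then $g$ is determined by a list of at most $\Sigma$ symbols. Each symbol records $(I,i,A,\bar u(\theta,A))$ and a bit marking the end of a patch. The alphabet has size at most $2^{Cj}$ and does not depend on $u$. Let $\mathcal G$ consist of all functions encoded by lists of length at most $3C_1h^{-D}\eta^{-\kappa}$. □

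*Proof of Theorem 2(II).* Since $D>m+3p$, we can choose $\kappa>1+m/p$ and $\lambda>p$ with $D'=D-\kappa\lambda>2p$. For $1\le j\le J$, let $\mathcal G_j$ be given by Lemma EC.2 with $\eta_j=2^{-(J-j)\lambda}$. Then

$$\sum_{i\le j}\log|\mathcal G_i|\le CJ\,2^{JD}2^{-(J-j)D'}.\tag{EC.5}$$

Fix $u\in\mathcal U$ and its minorants $g_j\in\mathcal G_j$. Put $g_0=-2$ and $b_j=3\cdot2^{-jp}$, and define

$$M_j=\max_{0\le i\le j}g_i,\qquad H_j=\min_{0\le i\le j}(M_i+b_i)-b_j .$$

Then $H_0=-2$ and $H_j=\min\{M_j,\ H_{j-1}+b_{j-1}-b_j\}$. Since $H_{j-1}\le M_{j-1}\le M_j$, it follows that

$$0\le H_j-H_{j-1}\le b_{j-1},\qquad H_J\le G_u .$$

At a given $\omega$, let $i$ be the first index with $a_u>g_i+b_i$, or let $i=J+1$ if there is none. We have $i\ge1$ because $a_u\le0$. Then $a_u\le H_{i-1}+b_{i-1}\le H_J+b_{i-1}$. Consequently,

$$\mathbb Qa_u\le\mathbb QH_J+b_J+\sum_{j=1}^Jb_{j-1}\eta_j\le\mathbb QH_J+C2^{-Jp}.$$

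Together with $H_J\le G_u$, this gives

$$\mathbb Qa_u-\widehat{\mathbb Q}G_u\le C2^{-Jp}+\sum_{j=1}^J(\mathbb Q-\widehat{\mathbb Q})(H_j-H_{j-1}).$$

As $u$ varies, the $j$-th increment ranges over at most $\prod_{i\le j}|\mathcal G_i|$ fixed functions with values in $[0,b_{j-1}]$. Hoeffding's maximal inequality, (EC.2) and (EC.5) give

$$\mathbb E[\mathsf C_p^p]\le C2^{-Jp}\Big(1+\sqrt{J2^{JD}/K}\,\sum_{j=1}^J2^{-(J-j)(D'/2-p)}\Big).$$

The sum is bounded because $D'>2p$. Take $2^J\asymp(K/\log K)^{1/D}$. □

*Proof of Corollary 1.* Changing one group changes $\Delta$ in (EC.1) by at most $2/K$. The same is true of the right side of (EC.2), since $-2\le G_u\le0$. By McDiarmid's inequality, each of these quantities exceeds its mean by more than $\sqrt{2\log(1/\beta)/K}$ with probability at most $\beta$. □

## EC.4. Proofs for Section 5

Throughout this section, $\mathbb P$ is uniform on $[0,1]^{d+1}$ and $d\ge3$.

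*Proof of the Wasserstein rate in Theorem 3.* A distribution with at most $N$ atoms has $\mathsf W_1$-distance at least $cN^{-1/k}$ from the uniform distribution on $[0,1]^k$, because balls of radius $\frac14N^{-1/k}$ around its atoms cover at most half the volume. Applying this to $\widehat{\mathbb P}_X$ and to $\widehat{\mathbb P}$ gives the lower bound.

The $\widehat{\mathbb P}$-mass of a dyadic cube of side $h$ has variance at most $h^d(h^2+h/n)/K$. The corresponding inner sum in (2) thus has expectation at most $\sqrt{h^{-d}/K}+\sqrt{h^{-d-1}/(Kn)}$. Taking $2^{-J}$ of the order of the asserted rate gives the upper bound. The same argument gives $\mathbb E\,\mathsf W_1(\widehat{\mathbb P}_X,\mathbb P_X)\le CK^{-1/d}$. □

*Proof of the causal lower bound.* Put $\varepsilon=(K\sqrt n)^{-1/(d+1)}$. Since $\mathsf C_1\ge\mathsf W_1$, it suffices to show $\mathbb E\mathsf C_1\ge c\varepsilon$ when $K$ is large and $K\varepsilon^d\ge1$.

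For a large constant $\Lambda$, take a dyadic $h\in[\Lambda\varepsilon,2\Lambda\varepsilon)$. Put $M=\lceil Kh^d\rceil$ and $\sigma=1/(M\sqrt n)$. Then $\sigma\asymp\Lambda^{-d}\varepsilon$ and $\sigma/h\le\Lambda^{-d-1}$.

For $1\le b\le M$, let $\chi_b(z)=(2\pi M)^{-1}\sin(2\pi Mz)$ on $[(b-1)/M,b/M]$, and let $\chi_b=0$ elsewhere. For each sign vector $s$, the function $\phi_s=\sum_bs_b\chi_b$ is 1-Lipschitz, has mean zero, and is bounded by $1/M$. By Hoeffding's lemma,

$$\mathbb E\exp\big(\widehat\mu_k(\phi_s)^2/(4\sigma^2)\big)\le2.\tag{EC.6}$$

For each dyadic cube $I\subset\mathcal X$ of side $h$, let $\phi_I=\phi_s$, where $s_b$ is the sign of $\sum_{X_k\in I}\widehat\mu_k(\chi_b)$, with $\operatorname{sign}0=1$. Set $\phi_x=\phi_I$ for $x\in I$, so that $\mathbb P\phi=0$. Put $Y_k=\widehat\mu_k(\phi_{X_k})$.

**The first moment of $Y_1$.** Let $S=2\pi M\sum_{X_k\in I}\sum_i\chi_b(Z_{ki})$. Given the number $N_I$ of groups in $I$, this is a sum of $nN_I$ independent centered variables, bounded by $1$ and with variance $1/(2M)$. Hence $\mathbb ES^2\ge n/4$ and $\mathbb ES^4\le2n^2$. By Hölder's inequality, $\mathbb E|S|\ge c\sqrt n$. Summing over $I$ and $b$,

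$$\mathbb EY_1=\frac1K\sum_k\mathbb EY_k=\frac{h^{-d}}{2\pi Kn}\,\mathbb E|S|\ge c\sigma .$$

**The second moment of $Y_1$.** Given the covariates, (EC.6) and Jensen's inequality give

$$\mathbb E\max_s\sum_{X_k\in I}\widehat\mu_k(\phi_s)^2\le4\sigma^2\log(2^M2^{N_I}).$$

Summing over $I$ yields $\mathbb EY_1^2\le C\sigma^2$.

**Moving to another cube.** Let $I$ be the cube containing $X_1$, and let $\ell$ be the distance from $X_1$ to its boundary. Put

$$U=|Y_1|+\max_{I'\ne I}\big(|\widehat\mu_1(\phi_{I'})|-\operatorname{dist}(I,I')\big)_+ .$$

Since $\operatorname{dist}(X_1,I')\ge\ell+\operatorname{dist}(I,I')$ for $I'\neq I$,

$$\inf_x\{\widehat\mu_1(\phi_x)+\|x-X_1\|\}\ge Y_1-(U-\ell)_+ .$$

Given the covariates, $\phi_{I'}$ is independent of $\widehat\mu_1$, so (EC.6) applies to it. At most $C(i+1)^d$ cubes lie at distance $ih$ from $I$, and $\sigma\le h$. Hence

$$\mathbb EU^2\le C\sigma^2\Big(1+\sum_{i\ge0}(i+1)^de^{-i^2/4}\Big)\le C\sigma^2 .$$

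The variable $U$ depends on the covariates only through their cubes. It is therefore independent of $\ell$, whose density is at most $2d/h$. Thus $\mathbb E(U-\ell)_+\le C\sigma^2/h$.

By (3), $\mathbb E\mathsf C_1\ge c\sigma-C\sigma^2/h$, with $c,C$ independent of $\Lambda$. Taking $\Lambda$ large gives $\mathbb E\mathsf C_1\ge c\sigma/2$, which is of order $\varepsilon$. □

For the upper bound we use two published inequalities. Below, $\xi_k$ are independent random signs.

- *Contraction* [14, Lemma 5]. If $\Phi$ is 1-Lipschitz, then $\mathbb E\sup_g[B(g)+\sum_k\xi_k\Phi(f_k(g))]\le\mathbb E\sup_g[B(g)+\sum_k\xi_kf_k(g)]$ for any functions $B$ and $f_k$.
- *Kingman's bound* [12]. A random walk started at zero, with i.i.d. steps of mean $-a<0$ and variance $v$, has expected maximum at most $v/(2a)$.

Let $\mathcal L$ be the set of 2-Lipschitz functions on $[0,1]$ with mean zero. Write $|g|_*=\|g\|_{L^1}/\sqrt n$.

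**Lemma EC.3 (Offset Inequality).** *For any $M\ge1$, $t>0$ and 1-Lipschitz $\Phi$,*

$$\mathbb E\sup_{g\in\mathcal L}\sum_{k=1}^M\big[\mathbb E\Phi(\widehat\mu_1g)-\Phi(\widehat\mu_kg)-t|g|_*\big]\le\frac{192}{t\sqrt n}.$$

*Proof.* Symmetrize over groups, apply contraction, and then symmetrize over the individual centered terms $g(Z_{ki})$. This bounds the left side by $4S_N/n$, where $N=Mn$, $\lambda=Mt\sqrt n/4$, and

$$S_N=\mathbb E\sup_{g\in\mathcal L}\Big[\sum_{l=1}^N\xi_lg(Z_l)-\lambda\|g\|_{L^1}\Big]$$

with i.i.d. uniform $Z_l$.

For fixed $\lambda$, $S_N$ is nonnegative and nondecreasing in $N$. A Poisson variable of mean $N$ is at least $N$ with probability at least $1/2$. Hence

$$S_N\le2\,\mathbb E\sup_g\Big[\int g\,dW-\lambda\|g\|_{L^1}\Big],$$

where $W$ is a compound Poisson process of rate $N$ with symmetric jumps $\pm1$.

Let $\widetilde W(z)=\sup_{y\in[0,1]}\{W(y)-\lambda|y-z|\}$ and $\Delta=\widetilde W-W\ge0$. Apply Kingman's bound on each side of $z$, along successively finer grids. This gives $\mathbb E\Delta(z)\le N/\lambda$. The function $\widetilde W$ is $\lambda$-Lipschitz, and $|g|,|g'|\le2$. Integration by parts gives

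$$\int g\,dW\le\lambda\|g\|_{L^1}+2\Big(\Delta(0)+\Delta(1)+\int_0^1\Delta\Big).$$

Thus $S_N\le12N/\lambda$, which proves the claim. □

*Proof of the causal upper bound.* In Lemma 1, replace a continuous $u$ by $\sup_{z'}\{u(x,z')-|z-z'|\}$. This leaves $G_k(u)$ unchanged and does not decrease $\mathbb Pu$. We may therefore write $u(x,z)=b(x)+v_x(z)$, where $b$ is continuous and each $v_x$ is 1-Lipschitz with mean zero.

Let $\bar b(x)=\max_y\{b(y)-\|y-x\|\}$. This function is 1-Lipschitz and at least $b$. For a dyadic cube $I$, let $y_I$ attain this maximum at the center of $I$. For $0\le j\le J$, write $v_j^k=v_{y_I}$, where $I$ is the level-$j$ cube containing $X_k$. Using $y_I$ as the destination gives $G_k(u)\ge\bar b(X_k)+\widehat\mu_kv_j^k-2^{-j}$. Therefore

$$\mathbb Pu-\frac1K\sum_kG_k(u)\le\mathsf W_1(\widehat{\mathbb P}_X,\mathbb P_X)-\frac1K\sum_k\max_{j\le J}\{\widehat\mu_kv_j^k-2^{-j}\}.\tag{EC.7}$$

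Put $\eta_j=3^{j-J}$. Since $\sum_{j<J}\eta_j\le1$ and $\sum_{j\le J}\eta_j2^{-j}\le3\cdot2^{-J}$,

$$\max_{j\le J}\{\widehat\mu_kv_j^k-2^{-j}\}\ge\widehat\mu_kv_J^k+\sum_{j<J}\eta_j\big(\widehat\mu_k(v_j^k-v_J^k)\big)_+-3\cdot2^{-J}.\tag{EC.8}$$

By the Marcinkiewicz–Zygmund and Cauchy–Schwarz inequalities, there is an absolute constant $c_1>0$ with $\mathbb E(\widehat\mu_1g)_+=\frac12\mathbb E|\widehat\mu_1g|\ge2c_1|g|_*$ for all $g\in\mathcal L$.

Condition on the covariates. Apply Lemma EC.3 in each level-$J$ cube, with $\Phi(y)=y_+$ and $t=c_1$. For all $u$ and $j<J$,

$$\sum_k\big(\widehat\mu_k(v_j^k-v_J^k)\big)_+\ge c_1\sum_k|v_j^k-v_J^k|_*-\Xi,\qquad\mathbb E\Xi\le\frac{C2^{Jd}}{\sqrt n}.$$

Next, for $1\le j\le J$, apply the lemma in each level-$j$ cube, with $\Phi(y)=y$ and $t=c_1\eta_j/4$. For all $u$,

$$\sum_k\widehat\mu_k(v_j^k-v_{j-1}^k)\ge-\frac{c_1\eta_j}4\sum_k|v_j^k-v_{j-1}^k|_*-\Xi_j,\qquad\mathbb E\Xi_j\le\frac{C2^{jd}}{\eta_j\sqrt n}.$$

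The nonnegative variables $\Xi$ and $\Xi_j$ are sums of the suprema in the lemma, so they do not depend on $u$.

Since $\eta_j+\eta_{j+1}=4\eta_j$, the triangle inequality gives

$$\sum_{j=1}^J\frac{\eta_j}4|v_j^k-v_{j-1}^k|_*\le\sum_{j<J}\eta_j|v_j^k-v_J^k|_* .$$

Write $v_J^k=v_0^k+\sum_{j=1}^J(v_j^k-v_{j-1}^k)$ in (EC.8), and sum over $k$. By the last display, the terms involving $|\cdot|_*$ have a nonnegative total.

The function $v_0^k$ does not depend on $k$. So $|K^{-1}\sum_k\widehat\mu_kv_0^k|$ is at most the $\mathsf W_1$-distance between the empirical distribution of all $Kn$ responses and the uniform distribution. That distance has expectation at most $(Kn)^{-1/2}$.

Finally, $\sum_{j\le J}2^{jd}/\eta_j\le C2^{Jd}$. Taking the supremum over $u$ in (EC.7), and then expectations, we obtain

$$\mathbb E\mathsf C_1\le C\Big(K^{-1/d}+(Kn)^{-1/2}+2^{-J}+\frac{2^{Jd}}{K\sqrt n}\Big).$$

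Choosing $2^J\asymp(K\sqrt n)^{1/(d+1)}$ completes the proof of Theorem 3. □
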